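\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Th}{T_{\mathrm{hit}}}
\newcommand{\Ts}{T_{\mathrm{stab}}}
\newcommand{\Wh}{\mathcal{T}_{\mathrm{hit}}}
\newcommand{\Ws}{\mathcal{T}_{\mathrm{stab}}}
\newcommand{\ngt}{\operatorname{neg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp Stabilization Times for the Distributed Perceptron under Bounded Staleness and Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distributed perceptron of Jain, Raj, Prakash and Varma, whose server mixes stale client models according to a fixed profile $\bm\alpha$ on the ages $0,\dots,\tau$. For noiseless links, they bound the expected time to reach a correct classifier by an explicit quantity $U$, and the expected time to become permanently correct by $(\tau+1)U$. We determine how far these bounds can be improved for each profile, including the leading constant as the margin tends to zero. The first bound is exact. The second has two regimes, separated by the product of the number of clients $m$ and the fresh-participation probability $p$. If $mp\to\infty$, it is exact as well, however little mass the profile puts on age $\tau$. If $mp\to0$, the worst case is $\Lambda(\bm\alpha)U$, where $1/\Lambda(\bm\alpha)$ is the least density of negative terms in a nonzero solution of a linear recurrence built from the profile. We show that $\Lambda=2$ for almost every profile, whatever $\tau$ is, and we classify the profiles with $\Lambda=\tau+1$. When $\tau+1$ is prime, they are exactly the geometric distributions capped at $\tau$.
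\end{abstract}

\section{Introduction}

On data of radius $R$ and margin $\gamma$, the sequential perceptron errs at most $R^2/\gamma^2$ times \cite{novikoff}, and it stops moving as soon as it is correct. Synchronous iterative parameter mixing (IPM) keeps both properties, with mistakes counted by weight \cite{mcdonald}. Stale averaging loses the second one, since an old model can be mixed back into a correct classifier and spoil it. Jain, Raj, Prakash and Varma \cite{jain} therefore distinguish the first correct round $\Th$ from the round $\Ts$ after which the server stays correct. Their server gives mass $\alpha_s$ to models of age $s\le\tau$. If every client delivers a fresh update with probability at least $p$ in each round, they prove
\begin{equation}
\E[\Th]\le U:=\frac{SR^2}{\alpha_0p\gamma^2},\quad
\E[\Ts]\le(\tau+1)U,
\label{eq:known}
\end{equation}
where $S=1+\sum_s s\alpha_s$. The factor $\tau+1$ is the only place in their guarantees where the largest age appears instead of the mean age. We ask whether it is needed, and what replaces it when it is not.

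Neighboring results do not decide the question. Balcan, Blum, Fine and Mansour \cite{balcan} use nearly cancelling updates to force $\Omega(1/\gamma^2)$ rounds when two players pass a perceptron back and forth. Our data use such cancellation too, but their protocol has neither averaging nor staleness. Lower bounds for delayed online learning concern regret \cite{shamir}. For asynchronous SGD, the maximum delay has been removed from convergence rates \cite{koloskova,mishchenko}, but those rates do not control the time of the last error. We know of no earlier improvement of \eqref{eq:known} and no matching lower bound.

The answer involves signs of linear recurrence sequences. Bell and Gerhold \cite{bell} proved that the positive terms of such a sequence have a density, and Kelmendi \cite{kelmendi} studied how to compute it. Those works fix the sequence. We need the extreme density over all solutions of one recurrence, with estimates that are uniform in the solution. For this we adapt the compactness idea behind Peres's lemma on ergodic averages \cite{peres,ralston}.

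\textbf{Our Contributions.}
\begin{itemize}
\item We prove that the bound on $\Th$ is asymptotically exact for every profile. The same holds for the bound on $\Ts$ when the number of clients satisfies $mp\to\infty$.
\item When $mp\to0$, we replace $\tau+1$ by a factor $\Lambda(\bm\alpha)$ and prove a matching lower bound. With a simple change of the weights, the new upper bound holds for every $m$ as $p\to0$.
\item We show that $\Lambda=2$ for almost every profile and that $\Lambda\le4$ for the uniform profile. We also find all profiles with $\Lambda=\tau+1$.
\end{itemize}

\section{System Model and the Padding Recursion}

We use the noiseless model of \cite{jain}. Each of $m$ clients holds finitely many signed examples $z$ (label times feature vector). All examples satisfy $\norm z\le R$ and $\ip{w^\star}{z}\ge\gamma$ for a common unit vector $w^\star$. A model $w$ is \emph{correct} if $\ip wz>0$ for every example.

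Fix a probability vector $\bm\alpha=(\alpha_0,\dots,\alpha_\tau)$ with $\tau\ge1$ and $\alpha_0,\alpha_\tau>0$. The condition $\alpha_0>0$ is needed in \eqref{eq:known}, and ages beyond the support of $\bm\alpha$ have no effect. Put
\[
L:=\tau+1,\qquad N:=R^2/\gamma^2,\qquad c_j:=\sum_{s\ge j}\alpha_s,
\]
so that $S=\sum_{j=0}^\tau c_j$. Let $\alpha_{\min}$ be the smallest positive $\alpha_s$.

\subsection{Server update and participation}

Set $w_t=0$ for $t\le0$. In round $t\ge0$ a set $\cA_t$ of clients arrives. Client $i\in\cA_t$ has staleness $s_{i,t}\in\{0,\dots,\tau\}$ and is \emph{fresh} if $s_{i,t}=0$. It starts from $w_{t-s_{i,t}}$ and makes at least one pass over its data, adding $z$ to its model whenever their inner product is nonpositive. Let $k_{i,t}$ count these mistakes and let $\Delta_{i,t}$ be the total change.

The arrivals of staleness $s$ form a \emph{bucket} and share the mass $\alpha_s$ through weights $\mu_{i,t}\ge0$. An empty bucket is padded with $w_{t-s}$. Hence
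\begin{equation}
w_{t+1}=\sum_{s=0}^\tau\alpha_sw_{t-s}+\sum_{i\in\cA_t}\mu_{i,t}\Delta_{i,t}.
\label{eq:update}
\end{equation}
Write $\kappa_t:=\sum_{i\in\cA_t}\mu_{i,t}k_{i,t}$. The hypotheses of \eqref{eq:known} are:
\begin{itemize}
\item[(L)] Given the history, each client is fresh in each round with probability at least $p$.
\item[(W)] If some fresh client errs in round $t$, then the fresh clients contribute at least $\alpha_0$ to $\kappa_t$.
\end{itemize}
Our \emph{default weights} combine the two choices suggested in \cite{jain}. They are uniform in every bucket, unless this violates (W). In that case $\alpha_0$ is split equally among the fresh clients that erred.

We use three facts that are established under (L) and (W) in \cite[Remarks 1--2 and proof of Theorem 2]{jain}.
\begin{itemize}
\item[(F1)] $\sum_t\kappa_t\le SN$ on every sample path.
\item[(F2)] The number $I$ of rounds $t\ge0$ with $w_t$ incorrect satisfies $\E[I]\le U$.
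\item[(F3)] If $w_{t-\tau},\dots,w_t$ are all correct, then $\Ts\le t$.
\end{itemize}

\subsection{Transients}

When $\kappa_t=0$, only the first sum in \eqref{eq:update} remains. Call a real sequence $(y_t)_{t\ge0}$ \emph{free} if $y_{t+1}=\sum_s\alpha_sy_{t-s}$ for all $t\ge\tau$. Equivalently, $\sum_jc_jy_{t-j}$ is constant for $t\ge\tau$. If this constant is $Sb$, then $y=b+v$, where
\begin{equation}
\sum_{j=0}^\tau c_jv_{t-j}=0\qquad(t\ge\tau).
\label{eq:transient}
\end{equation}

\begin{definition}[Stabilization factor]
A \emph{transient} is a real solution $v\not\equiv0$ of \eqref{eq:transient}. Let $\ngt_k(v):=\#\{0\le t<k:v_t<0\}$, and define $\Lambda=\Lambda(\bm\alpha)$ by
\[
\frac1\Lambda:=\inf_{v\ \mathrm{transient}}\ \liminf_{k\to\infty}\frac{\ngt_k(v)}k .
\]
\end{definition}

The characteristic polynomial $\chi(\zeta):=\sum_jc_j\zeta^{\tau-j}$ of \eqref{eq:transient} satisfies
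\begin{equation}
(\zeta-1)\chi(\zeta)=\zeta^L-\sum_s\alpha_s\zeta^{\tau-s}.
\label{eq:chi}
\end{equation}
Its coefficients are positive, so it has no root in $[0,\infty)$. A root with $|\zeta|\ge1$ would satisfy $\sum_s\alpha_s\zeta^{-s-1}=1$, which forces $\zeta=1$ because $\alpha_0>0$. Thus all roots have $0<|\zeta|<1$.

Give the $\tau$-dimensional solution space of \eqref{eq:transient} the norm $\norm v:=\max_{t<\tau}|v_t|$. The shift $(\sigma v)_t:=v_{t+1}$ is invertible on this space, and $\norm{\sigma^k}\to0$ exponentially. By \eqref{eq:transient} and invertibility, any $L$ consecutive terms of a transient include both a negative and a positive term. In particular $\Lambda\le L$.

\section{Sharp Hitting and Stabilization Times}

\subsection{Performance metric}

Let $\Th$ be the first $t$ for which $w_t$ is correct, and let $\Ts$ be the first $t$ for which all $w_r$ with $r\ge t$ are correct. For given $\bm\alpha,m,p,R,\gamma$, let $\Wh$ and $\Ws$ be the suprema of their expectations under the default weights. The suprema range over datasets in any dimension, local processing orders, and arrival processes satisfying (L).

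\subsection{Main theorem}

\begin{theorem}[Worst-case times for every profile]
\label{thm:main}
For each $\varepsilon\in(0,1)$ there are constants $C$ and $N_0$, depending only on $\bm\alpha$ and $\varepsilon$, with the following properties.

(i) Assume (L), and take any weights that satisfy (W) and ensure $\kappa_t\in\{0\}\cup[\mu,\infty)$ for some $\mu>0$. Then
\begin{equation}
\E[\Ts]\le(\Lambda+\varepsilon)U+C\,(1+SN/\mu).
\label{eq:upper}
\end{equation}

(ii) If $N\ge N_0$, $m\ge\tau+9$ and $0<p\le1/2$, then
\begin{align}
\Wh&\ge(1-\varepsilon)\,U,\label{eq:lowhit}\\
\Ws&\ge(1-\varepsilon)\,\Lambda U,\label{eq:lowfew}\\
\Ws&\ge\frac{(1-\varepsilon)(\tau+1)U}{1+8\alpha_\tau/(\alpha_0mp)}.\label{eq:lowmany}
\end{align}

Consequently, as $N\to\infty$ with $\bm\alpha$ fixed and $m,p$ varying in the range of (ii), we have $\Wh/U\to1$ and
\begin{equation}
\frac{\Ws}{U}\longrightarrow
\begin{cases}
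\tau+1&\text{if }mp\to\infty,\\
\Lambda(\bm\alpha)&\text{if }mp\to0.
\end{cases}
\label{eq:limit}
\end{equation}
\end{theorem}

\begin{remark}[The hard instances]
In the lower bounds, each client makes one pass in a fixed order. The dimension and the number of examples per client are bounded in terms of $\varepsilon$ alone. Arrivals are independent across rounds, and their distributions are fixed in advance. The instances for \eqref{eq:lowhit} and \eqref{eq:lowfew} have no stale arrivals, so there the slowdown comes entirely from padding.
\end{remark}

\begin{remark}[Removing the dependence on $m$]
\label{rem:fix}
Suppose that in every bucket containing a mistake, the server splits the mass among the clients that erred. Then \eqref{eq:upper} applies with $\mu=\alpha_{\min}$ and gives
$\E[\Ts]\le(\Lambda+\varepsilon+O_{\bm\alpha,\varepsilon}(p))\,U$
for all $m$ and $N$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

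For the upper bound, we show that a long stretch without updates that ends in an incorrect model is incorrect in at least about a $1/\Lambda$ fraction of its rounds. For the lower bounds, we show that perceptron clients can execute arbitrary threshold instructions until almost the whole budget (F1) is spent. We then choose instructions that spread the incorrect rounds as thinly as possible.

\subsection{Sign inequalities for free sequences}

\begin{lemma}[An extremal transient]
\label{lem:extremal}
Let $n_k:=\min_v\ngt_k(v)$, the minimum being over transients. Then $\sup_kn_k/k=1/\Lambda$. Moreover, some transient satisfies $\ngt_k(v)\le k/\Lambda$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Put $\rho:=\sup_kn_k/k$. Shifts of transients are transients, so cutting a transient into blocks of length $k$ gives $1/\Lambda\ge n_k/k$. Hence $1/\Lambda\ge\rho$. Both claims follow if some transient has $\ngt_k(v)\le\rho k$ for all $k$.

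Suppose there is none. The sets $\{v:\ngt_k(v)>\rho k\}$ are open and cover the unit sphere, so those with $k\le k_0$ cover it for some $k_0$. Put
\[
\rho':=\min_{1\le k\le k_0}\frac{\lfloor\rho k\rfloor+1}{k}>\rho .
\]
Every transient begins with a block of length at most $k_0$ whose fraction of negative terms is at least $\rho'$. Removing such blocks one after another gives $n_k\ge\rho'(k-k_0)$. For large $k$ this contradicts $n_k\le\rho k$.
\end{proof}

\begin{lemma}[A late error implies many errors]
\label{lem:late}
There is $C_0=C_0(\bm\alpha,\varepsilon)$ such that every free sequence with $y_n\le0$ has at least $(n-C_0)/(\Lambda+\varepsilon)$ nonpositive terms among $y_0,\dots,y_n$.
\end{lemma}

\begin{proof}
Write $y=b+v$. The case $v\equiv0$ is trivial, so let $v$ be a transient. By Lemma~\ref{lem:extremal}, fix $\ell$ with $n_\ell\ge\ell/(\Lambda+\varepsilon)$. The $n_\ell$-th smallest of the first $\ell$ terms is a continuous negative function on the unit sphere of transients. It is therefore at most some $-\theta<0$ there.

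Choose $C_0\ge\ell$ so that $\norm{\sigma^k}\le\theta$ for all $k\ge C_0$. For $0\le t\le n-C_0$,
\[
b\le-v_n\le\norm{\sigma^nv}\le\theta\norm{\sigma^tv}.
\]
At least $n_\ell$ of $v_t,\dots,v_{t+\ell-1}$ are at most $-\theta\norm{\sigma^tv}\le-b$, and the corresponding terms of $y$ are nonpositive. Sum over the multiples $t$ of $\ell$ in $[0,n-C_0]$.
\end{proof}

\subsection{The upper bound}

By (F2), $\Ts$ is almost surely finite. By (F1), at most $SN/\mu$ rounds have $\kappa_t>0$. Cut $\{0,\dots,\Ts-1\}$ after each such round. This gives at most $1+SN/\mu$ intervals $[t',t'']$, with $\kappa_t=0$ for $t'\le t<t''$. For each example $z$, the numbers $\ip{w_t}{z}$ with $t'-\tau\le t\le t''$ begin a free sequence. By shifting, so do those with $t'\le t\le t''$.

Let $I'$ count the incorrect rounds in $[t',t'']$. If $t''-t'\ge\tau$, then (F3) provides $t^*\in[t''-\tau,t'']$ and an example $z$ with $\ip{w_{t^*}}{z}\le0$. Lemma~\ref{lem:late} with $n=t^*-t'$ gives
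\[
t''-t'+1\le(\Lambda+\varepsilon)I'+C_0+L .
\]
This inequality is trivial for shorter intervals. Summing over the intervals and using (F2) proves \eqref{eq:upper} with $C=C_0+L$.

\subsection{Simulating threshold instructions}

A \emph{program} gives each client $i$ an instruction $(a_i,d_i)\in\R^n\times\R^n$. Client $i$ \emph{fires} at $x\in\R^n$ if $\ip{a_i}{x}\le0$. Given arrivals and stalenesses, set $x_t=0$ for $t\le0$ and
\begin{equation}
x_{t+1}=\sum_s\alpha_sx_{t-s}+\sum_{i\in F_t}\mu_{i,t}d_i .
\label{eq:program}
\end{equation}
Here $F_t$ consists of the $i\in\cA_t$ that fire at $x_{t-s_{i,t}}$. The weights are the default weights when each client in $F_t$ reports two mistakes and the others report none. The \emph{cost} of round $t$ is $\nu_t:=\sum_{i\in F_t}\mu_{i,t}\le1$. Put
\[
Q:=(1-\varepsilon)SN/2 .
\]

\begin{lemma}[Simulation]
\label{lem:sim}
There is $N_0=N_0(\bm\alpha,\varepsilon)$ such that, for $N\ge N_0$, every program has a dataset of radius $R$ and margin $\gamma$ with the following property. For every arrival schedule and every $t\ge0$ with $\sum_{r<t}\nu_r\le Q+L$, the model $w_t$ is incorrect if and only if some client fires at $x_t$.
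\end{lemma}

\begin{proof}
\emph{Step 1: The data.}
Choose $q,\eta\in(0,1)$ and an integer $P\ge2$, depending only on $\varepsilon$, such that $W:=1+(P-1)\frac{1-q}{1+q}$ satisfies
\begin{equation}
\frac{1-\eta}{1+\eta}\bigl(1+(P-1)(1-q)\bigr)\ge(2-\varepsilon)W .
\label{eq:choice}
\end{equation}
This is possible because $(1+(P-1)(1-q))/W\to1+q$ as $P\to\infty$. In $\R^P$ define
\begin{gather*}
g_1:=e_1,\qquad g_j:=qg_{j-1}+\sqrt{1-q^2}\,e_j,\\
\omega:=e_1+\sqrt{\tfrac{1-q}{1+q}}\,(e_2+\dots+e_P).
\end{gather*}
Then $\ip{g_j}{g_k}=q^{|j-k|}$, which is the Kac--Murdock--Szeg\H{o} matrix \cite{kms}. Also $\ip{\omega}{g_j}=1$ and $\norm\omega^2=W$.

Put $\lambda^2:=4W/(N-8W-3)$, with $N$ large enough that $0<\lambda\le1$. Let $D>0$ bound all $\norm{a_i}$ and $\norm{d_i}$, and take $\delta>0$ with $4\delta^2D^2\le\eta\lambda^2q^P$. Client $i$ makes one pass, in order, over the following vectors of $\R\times\R^P\times\R^n$:
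\begin{align*}
z_{i,0}&:=(1,\ 0,\ \delta a_i),\\
z_{i,j}&:=(-1,\ \lambda g_j,\ \delta(d_i-a_i)),\quad j=1,\dots,P.
\end{align*}
Each has squared norm at most $1+2\lambda^2$ and inner product $1$ with $(1,2\omega/\lambda,0)$. The squared ratio of radius to margin is thus at most $(1+2\lambda^2)(1+4W/\lambda^2)\le N$. A common rescaling, which changes no decision, gives radius $R$ and margin $\gamma$. We work with the unscaled vectors.

\emph{Step 2: One local pass.}
Call $w$ \emph{regular} with state $x$ if
\[
w=\Bigl(0,\ \lambda\sum_k\beta_kg_k,\ \delta x\Bigr),\quad
\beta_k\ge0,\quad\norm x\le D\sum_k\beta_k .
\]
The regular vectors form a convex cone. For such $w$ let $G_j:=\lambda^2\sum_k\beta_kq^{|j-k|}$. The choice of $\delta$ gives, for $j\ge1$,
\begin{equation}
\begin{gathered}
(1-\eta)G_j\le\ip{w}{z_{i,j}}\le(1+\eta)G_j,\\
\ip{z_{i,0}}{z_{i,j}}\le-1+\eta .
\end{gathered}
\label{eq:G}
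\end{equation}
So a nonzero regular model is correct on every $z_{i,j}$ with $j\ge1$. Also $\ip{w}{z_{i,0}}=\delta^2\ip{x}{a_i}$. If client $i$ does not fire at $x$, then $w\ne0$ and the client makes no mistake. If it fires, it errs on $z_{i,0}$. In particular, $w$ is incorrect exactly when some client fires at $x$.

A firing client moves to $w+z_{i,0}$. Define the \emph{type} of its pass as the least $j\ge1$ with $\ip{w+z_{i,0}}{z_{i,j}}\le0$, or as $P+1$ if there is none. A pass of type $j\le P$ next moves to $w+(0,\lambda g_j,\delta d_i)$. This model is regular and nonzero, so the pass has exactly two mistakes. By \eqref{eq:G},
\begin{equation}
\text{type}>j\quad\Longrightarrow\quad G_j>\frac{1-\eta}{1+\eta}.
\label{eq:type}
\end{equation}

\emph{Step 3: The budget.}
Let $t^*$ be the first round containing a pass of type $P+1$. By induction, $w_t$ is regular with state $x_t$ for all $t\le t^*$. It remains to show that $\sum_{r<t^*}\nu_r>Q+L$ when $t^*$ is finite.

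Let $\nu_{k,r}$ be the total weight of the passes of type $k$ in round $r$. For $t\le t^*$, the coefficients of $w_t$ are $\beta_k=\sum_{r<t}u_{t-1-r}\nu_{k,r}$, where $u_0=1$, $u_l=0$ for $l<0$, and $u_{l+1}=\sum_s\alpha_su_{l-s}$ for $l\ge0$. The sequence $(u_{l-\tau})_{l\ge0}$ is free with conserved sum $1$. Hence $B:=\sum_{l\ge0}|u_l-1/S|$ is finite, and
\[
\beta_k\le b_k:=B+\frac1S\sum_{r<t^*}\nu_{k,r}.
\]
Fix $j\le P$ and take a pass of type $>j$ in the earliest round that has one. Its starting model has $\beta_k=0$ for $k>j$, so \eqref{eq:type} gives
\[
\Gamma_j:=\sum_{k\le j}q^{j-k}b_k>\frac{1-\eta}{1+\eta}\,\lambda^{-2}.
\]
Since $b_j=\Gamma_j-q\Gamma_{j-1}$ with $\Gamma_0=0$, \eqref{eq:choice} yields
\[
\sum_kb_k=\Gamma_P+(1-q)\sum_{j<P}\Gamma_j>(2-\varepsilon)W\lambda^{-2}.
\]
Therefore
\[
\sum_{r<t^*}\nu_r>\Bigl(1-\frac\varepsilon2\Bigr)\frac{S(N-8W-3)}2-SPB .
\]
The right side exceeds $Q+L$ for large $N$. The constants $W,P,B$ do not depend on the program.
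\end{proof}

The next lemma lets us prescribe the first $L$ states.

\begin{lemma}[Initialization]
\label{lem:init}
Give $k\le m-L$ \emph{working} clients instructions on $\R^n$, and fix $y_1,\dots,y_L\in\R^n$. Extend these instructions by zeros to $\R^{n+3}$. The remaining, \emph{passive}, clients can be given instructions with the following property. Suppose all clients are fresh in rounds $0,\dots,L-1$, and no later arrival starts from an index below $L$. Then the first $n$ coordinates of $x_t$ equal $y_t$ for $1\le t\le L$, and no passive client fires at any $x_t$ with $t\ge L$.
\end{lemma}

\begin{proof}
The target states are $\hat x_t:=(y_t,1,t,t^2)$ for $1\le t\le L$ and $\hat x_t:=0$ for $t\le0$. Label $L$ passive clients by $j=0,\dots,L-1$ and put $a_j:=(0,j^2,-2j,1)$. Then $\ip{a_j}{\hat x_t}=(t-j)^2$ for $1\le t\le L$. Any further passive client receives $(a_0,0)$.

The set of clients that fire at $\hat x_t$ is now determined, and so is their common positive weight when all clients are fresh. For $1\le t<L$, the only passive client that fires is $j=t$. We solve \eqref{eq:program} for $d_t$ so that the next state is $\hat x_{t+1}$. In round $0$ all clients fire, and we solve for the last unknown $d_0$ so that the next state is $\hat x_1$.

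Each $\ip{a_j}{x_t}$ is nonnegative for $1\le t\le L$ and positive for $t=L$. Working clients do not change the last three coordinates. By induction, for $t\ge L$ no passive client fires and $\ip{a_j}{x_{t+1}}\ge\alpha_0\ip{a_j}{x_t}>0$.
\end{proof}

\subsection{Lower bounds and conclusion}

Each construction specifies working instructions and a deterministic sequence $(y_t)_{t\ge1}$, which the first coordinates of $x_t$ will follow on every sample path. We start it with Lemma~\ref{lem:init}, at cost at most $L$, and take the data from Lemma~\ref{lem:sim}.

For $t\ge L$, let $E_t$ be the set of working clients that fire at $y_t$. We will always have $|E_t|\le3$ and at least three passive clients. Unless stated otherwise, round $t\ge L$ is scheduled as follows, with independent coins in different rounds.
\begin{itemize}
\item If $E_t=\emptyset$, all clients arrive fresh.
\item If $E_t\ne\emptyset$, then with probability $p$ the arrivals are $E_t$ and $|E_t|$ passive clients, all fresh. Otherwise the arrivals are the clients outside $E_t$, all fresh.
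\end{itemize}
Condition (L) holds because $p\le1/2$. When $E_t\ne\emptyset$ arrives, half of the fresh clients make two mistakes each. Uniform weights then satisfy (W), and the round costs $\alpha_0/2$. We will have $\sum_{i\in E_t}d_i=0$, so this arrival does not affect the state.

Let $t_1<t_2<\cdots$ be the rounds $t\ge L$ with $E_t\ne\emptyset$. Rounds in $[L,t_1)$ will cost nothing, and the costs $X_k$ of the intervals $[t_k,t_{k+1})$ will be bounded and i.i.d.\ with positive mean. Let $J$ be the least $k$ with $X_1+\dots+X_k>Q$. The cost before round $t_J$ is at most $Q+L$, so Lemma~\ref{lem:sim} applies to every $t\le t_J$. Wald's identity gives
\begin{equation}
\E[J]\ge Q/\E[X_1].
\label{eq:wald}
\end{equation}
When $\E[X_1]=\alpha_0p/2$, the right side equals $(1-\varepsilon)U$.

\paragraph{Hitting time}
Take one working client with $(a,d)=(1,0)$ on $\R$, and $y_t\equiv-1$. Then $\E[X_1]=\alpha_0p/2$, and $w_0,\dots,w_{t_J}$ are all incorrect. Thus $\Th>t_J\ge J$, which proves \eqref{eq:lowhit}.

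\paragraph{Errors sustained by padding}
Keep the same working client. Take $v$ from Lemma~\ref{lem:extremal}, and let $y_t:=b+v_{t-1}$ with $b>0$. Since $b+v$ is free and $d=0$, the state follows $(y_t)$. The client fires only if $v_{t-1}<0$. Hence $k\le\ngt_{t_k}(v)\le t_k/\Lambda$.

Here there are only finitely many $t_k$. We define $J$ by extending $(X_k)$ with independent copies, so its law does not depend on $b$. As $v$ has infinitely many negative terms, for any $K$ we can take $b$ small enough that $t_1,\dots,t_K$ exist. Then
\[
\Ts>t_{\min(J,K)}\ge\Lambda\min(J,K).
\]
Thus $\Ws\ge\Lambda\E[\min(J,K)]$ for every $K$. Monotone convergence and \eqref{eq:wald} prove \eqref{eq:lowfew}.

\paragraph{Errors sustained by stale clients}
We now produce exactly one incorrect round in every $L$. Consider a walk on $\Z$ with independent steps, equal to $-(s+1)$ with probability $\alpha_s$. It meets $L\Z$ almost surely because $\alpha_0>0$. Let $\psi_t$ be the probability that, started at $t$, its first point in $L\Z$ (time zero included) is an odd multiple of $L$. Then $\psi$ has period $2L$ and $\psi_{kL}=k\bmod2$. For $t\notin L\Z$,
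\[
\psi_t=\sum_s\alpha_s\psi_{t-1-s}\quad\text{and}\quad0<\psi_t<1 .
\]
Indeed, unit steps lead to one multiple of $L$, while one step of length $L$ followed by unit steps leads to the preceding multiple. Both routes have positive probability.

Choose $\theta>0$ smaller than all $\psi_t$ and $1-\psi_t$ with $t\notin L\Z$. In $\R^2$, with basis $e_0,e_1$, put
\[
y_t:=(\psi_t-\theta)e_0+(1-\psi_t-\theta)e_1 .
\]
Both coordinates are positive off $L\Z$. At $t=kL$, coordinate $\iota=k\bmod2$ is negative and the other is positive. The vector
\[
f_\iota:=y_{(k+1)L}-\sum_s\alpha_sy_{kL+\tau-s}
\]
depends only on $\iota$.

Let $M:=\lfloor(m-6)/2\rfloor+1$, which is at least $m/4$ since $m\ge10$. For each $\iota\in\{0,1\}$ take three working clients: two \emph{couriers} with instruction $(e_\iota,Mf_\iota/\alpha_\tau)$, and one client with instruction $(e_\iota,-2Mf_\iota/\alpha_\tau)$. Then $t_k=kL$, and $E_{kL}$ is the triple with $\iota=k\bmod2$. Its increments sum to zero, as required.

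We change the schedule only in the rounds $kL+\tau$ with $k\ge1$, in which $E_t=\emptyset$. Form two disjoint groups, each made of one courier from $E_{kL}$ and $M-1$ passive clients. A fair coin selects one group to arrive with staleness $\tau$, and all other clients arrive fresh. Each client is fresh with probability at least $1/2$, so (L) still holds.

The stale group starts from $x_{kL}$. Only its courier fires, with weight $\alpha_\tau/M$, and this adds exactly $f_\iota$. By induction the state follows $(y_t)$. We have
\[
\E[X_1]=\frac{\alpha_0p}2+\frac{\alpha_\tau}M
\le\frac{\alpha_0p}2\Bigl(1+\frac{8\alpha_\tau}{\alpha_0mp}\Bigr)
\]
and $\Ts>LJ$. Now \eqref{eq:wald} proves \eqref{eq:lowmany}.

\paragraph{The limits}
The default weights allow $\mu=\alpha_{\min}/m$, so the last term of \eqref{eq:upper} is $O_{\bm\alpha,\varepsilon}(mp)\,U$. Combine \eqref{eq:known} and \eqref{eq:upper} with \eqref{eq:lowhit}--\eqref{eq:lowmany}, and let $\varepsilon\to0$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

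\section{The Stabilization Factor of a Profile}

It remains to compare $\Lambda$ with $\tau+1$. Let $h$ be the largest number of distinct roots of $\chi$ that share a modulus.

\begin{theorem}[Values of $\Lambda$]
\label{thm:factor}
\leavevmode
\begin{itemize}
\item[(a)] $2\le\Lambda\le\min\{2h,\tau+1\}$.
\item[(b)] For each $\tau$, Lebesgue-almost every profile has $\Lambda=2$.
\item[(c)] $\Lambda=\tau+1$ if and only if $L$ has a divisor $d<L$ such that
\begin{equation}
c_{j+d}=c_d\,c_j\qquad(0\le j\le\tau-d).
\label{eq:block}
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}[Capped geometric profiles]
For $d=1$, condition \eqref{eq:block} says that $\alpha_s=(1-q)q^s$ for $s<\tau$ and $\alpha_\tau=q^\tau$, for some $q\in(0,1)$. If $\tau+1$ is prime, these are the only profiles for which the second bound in \eqref{eq:known} remains asymptotically exact when $mp\to0$.
\end{remark}

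\begin{proof}
\emph{Step 1: General bounds.}
We already know that $\Lambda\le L$. Comparing $v$ with $-v$ gives $n_k\le k/2$, so $\Lambda\ge2$ by Lemma~\ref{lem:extremal}.

Expand a transient in the roots of $\chi$. Keeping the largest modulus that occurs, and then the highest power of $t$, gives
\begin{equation}
v_t=t^lr^t\bigl(\phi_t+o(1)\bigr),\qquad\phi_t=\sum_jA_j\omega_j^t .
\label{eq:leading}
\end{equation}
Here $\phi_t$ is real, the sum has between $1$ and $h$ terms, $A_j\ne0$, and the $\omega_j\ne1$ are distinct points of the unit circle. Put $F:=\sum_j|A_j|$. The Ces\`aro mean of $\phi_t$ is $0$, and that of $\phi_t^2$ is $\sum_j|A_j|^2\ge F^2/h$.

On $[-F,F]$ the function $\phi(\phi-F)/(2F^2)$ is at most $1$, and it is nonpositive for $\phi\ge0$. Since $v_t\ge0$ implies $\phi_t\ge-o(1)$,
\[
\mathbf 1\{v_t<0\}\ge\frac{\phi_t(\phi_t-F)}{2F^2}-o(1).
\]
Averaging gives $1/\Lambda\ge1/(2h)$, which proves (a).

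\emph{Step 2: Generic profiles.}
Call $\chi$ \emph{generic} if its roots are simple, only conjugate roots share a modulus, and no nonreal root has argument in $\pi\mathbb Q$. In that case $\phi_t$ in \eqref{eq:leading} is a nonzero multiple of $(-1)^t$, or of $\cos(t\vartheta+\vartheta_0)$ with $\vartheta/\pi$ irrational. The density of $\{t:\phi_t<-\eta\}$ tends to $1/2$ as $\eta\downarrow0$, by equidistribution in the second case. Hence $\Lambda=2$.

Fix the number of real roots, and parametrize monic real polynomials of degree $\tau$ by their real roots and by the moduli and arguments of their conjugate pairs. This is a smooth map from an open subset of $\R^\tau$ to $\R^\tau$. The nongeneric parameters lie in countably many hyperplanes, so their image is a null set. Since $\bm\alpha\mapsto(c_1,\dots,c_\tau)$ is an affine change of coordinates on the simplex, (b) follows.

\emph{Step 3: Sufficiency in (c).}
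Assume \eqref{eq:block}, and write $L=dk$ and $q=c_d$. Let $\phi_n:=1-k$ if $k\mid n$, and $\phi_n:=1$ otherwise. Define $v_{dn}:=q^n\phi_n$, and $v_t:=0$ if $d\nmid t$. For $t=dn+i\ge\tau$ with $0\le i<d$,
\[
\sum_jc_jv_{t-j}=\sum_{l=0}^{k-1}c_{i+dl}\,v_{d(n-l)}
=c_iq^n\sum_{l=0}^{k-1}\phi_{n-l}=0 .
\]
So $v$ is a transient that is negative exactly at the multiples of $L$, and $\Lambda=L$.

\emph{Step 4: Necessity in (c).}
Assume $\Lambda=L$, and take $v$ from Lemma~\ref{lem:extremal}. Its $k$-th negative term has index at least $kL-1$. Every $L$ consecutive terms include a negative one, so this index equals $kL-1$. Thus $\sigma^\tau v$ is a nonzero member of the closed convex cone $\mathcal K$ of solutions of \eqref{eq:transient} that are nonpositive at the multiples of $L$ and nonnegative elsewhere.

The invertible map $\sigma^L$ sends $\mathcal K$ into itself. We use the usual fixed-point proof of the Perron--Frobenius theorem. The slice $\{v\in\mathcal K:-v_0+v_1+\dots+v_\tau=1\}$ is nonempty, compact and convex. Applying $\sigma^L$ and normalizing maps it continuously into itself. Brouwer's theorem gives a transient $v\in\mathcal K$ with $\sigma^Lv=r^Lv$ for some $r>0$.

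After scaling, $v_t=r^t\phi_t$, where $\phi$ has period $L$, $\phi_0=-1$, and $\phi_i\ge0$ for $1\le i\le\tau$. Regard $\tilde c_j:=c_jr^{-j}$, $0\le j\le\tau$, as a positive function on $\Z/L\Z$. Then \eqref{eq:transient} reads
\[
\tilde c_j=\sum_{i\ne0}\phi_i\,\tilde c_{j-i}\qquad(j\in\Z/L\Z).
\]
Summing over $j$ gives $\sum_{i\ne0}\phi_i=1$. The indices $i$ with $\phi_i>0$ therefore generate a nontrivial subgroup $d\Z/L\Z$, where $d\mid L$ and $d<L$. In each coset, the set of maximizers of $\tilde c$ is closed under subtracting these indices, so it is the whole coset. Hence $c_{j+d}=r^dc_j$ for $0\le j\le\tau-d$. Taking $j=0$ gives $r^d=c_d$, which proves \eqref{eq:block}.
\end{proof}

\section{Examples}

\paragraph{Two ways to truncate geometric weights}
Let $\alpha_s=\alpha_0q^s$ for all $s\le\tau$, with $q>0$. The case $q=1$ is the uniform profile. Multiplying \eqref{eq:chi} by $\zeta-q$ shows that every root of $\chi$ satisfies
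\[
\zeta^L(q+\alpha_0-\zeta)=\alpha_0q^L .
\]
Roots of a given modulus thus lie on two circles with different centers. So $h\le2$ and $\Lambda\le4$ for every $\tau$. In contrast, the capped geometric profile has $\Lambda=\tau+1$. For $q=1/2$, the two profiles are within $2^{-L}$ in total variation.

\paragraph{A staler profile can stabilize sooner}
The profile $(\frac12,\frac14,\frac14)$ is capped geometric, with $S=7/4$ and $\Lambda=3$. Moving the mass of age $1$ to age $2$ gives $(\frac12,0,\frac12)$, with $S=2$ and roots $(-1\pm\mathrm i\sqrt7)/4$. Their argument $\vartheta$ has $2\cos2\vartheta=-3/2$, which is not an algebraic integer. So $\vartheta/\pi$ is irrational and $\Lambda=2$. When $mp\to0$, the move lowers the leading term of $\Ws$ from $10.5\,N/p$ to $8\,N/p$.

\paragraph{Frequent fresh participation cannot replace (L)}
Take one working client with instruction $(1,0)$, and let $y_t=v_{t-1}$ for any transient $v$. After initialization, let each client arrive fresh exactly when it does not fire. Transients take both signs in every $L$ consecutive terms, so every client is fresh at least once in any $L$ consecutive rounds. The total cost never exceeds $L$. For $N\ge N_0$, Lemma~\ref{lem:sim} shows that the server is incorrect infinitely often, so $\Ts=\infty$.

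\section{Discussion}

The two regimes in \eqref{eq:limit} come from a comparison of costs. Each incorrect round spends at least $\alpha_0p$ of the mistake budget in expectation. Under uniform weights, a stale client can reproduce an error $L$ rounds later at a cost of order $\alpha_\tau/m$. When that cost is negligible, errors can be spaced as widely as (F3) permits. When it is prohibitive, their spacing is set by the padding recursion. The weights of Remark~\ref{rem:fix} make every stale mistake expensive, and they use only the mistake counts that clients already report.

The results are worst-case statements for a fixed profile in exact arithmetic. The constant $C$ comes from compactness and is not explicit. The hard instances correlate arrivals within a round, and in the instance for \eqref{eq:lowfew} the size of the violations decays exponentially in time. When $mp$ tends to a positive constant, \eqref{eq:lowfew} and \eqref{eq:lowmany} still apply, but we do not determine the limit of $\Ws/U$ in general.

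\section{Conclusion}

We found the leading terms of the worst-case hitting and stabilization times of the staleness-profile perceptron. The hitting bound of \cite{jain} cannot be improved asymptotically for any profile, and neither can the stabilization bound when $mp\to\infty$. When $mp\to0$, the factor $\tau+1$ is replaced exactly by $\Lambda(\bm\alpha)$. This factor is $2$ for almost every profile and remains $\tau+1$ only under \eqref{eq:block}.

\end{document}
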